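\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Iloc}{I_{\mathrm{loc}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Federated PAC-Bayesian Bounds with Optimal Client Weights\\ on Non-IID Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a general bounded loss, federated PAC-Bayesian bounds built from the clients' KL divergences pay for their sum. Zhao et al.\ (2023) stated a bound that pays only for their weighted average, but that statement is false. We show that aggregation makes a bound of this form true, and can give a stronger one. For $K$ equally weighted non-IID clients with Gaussian priors of equal covariance and arbitrary local posteriors, model averaging divides each local divergence by $K$. Geometric pooling of Gaussian posteriors whose covariances are comparable to the prior's divides it by order $K^2$. The bounds hold with high probability, in every dimension, over any number of rounds on the same data, and with priors learned during training. Both factors are optimal up to constants.
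\end{abstract}

\section{Introduction}
In \textit{federated learning} (FL), clients fit local models to data that stay on their devices, and a server combines these models into one~\cite{mcmahan}. The clients usually sample from different distributions, so the data are non-IID. They also return to the same samples in every round.

PAC-Bayesian theory~\cite{mcallester,catoni} controls the generalization error by the Kullback--Leibler (KL) divergence of a posterior from a prior. Each client can compute its own divergence, so the question in FL is what weight that divergence should receive in a global bound. A direct change of measure gives weight one. Zhao, Liu, Ding and Zhang~\cite{zhao} stated that the aggregation weight $p(k)$ suffices, which would gain a factor $\sqrt K$ with $K$ clients. Their theorem is false (Section~\ref{sec:assumptions}). Its risk involves only the local models, and these can all overfit at once. This paper determines the correct weights for the aggregated model.

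\textbf{Related works.}
Bounds for heterogeneous personalized models~\cite{zakerinia,tharakan} use the divergence of the stacked models, which gives each client weight one. The multi-round bound of Sefidgaran et al.~\cite[Theorem~3.1]{sefidgaran24} allows any priors and any aggregation map, and also has weight one. Known gains from averaging rely on Bregman, Lipschitz or margin structure of the loss, or on Langevin noise~\cite{barnes,sefidgaran22,sefidgaran24}. Jobic et al.~\cite{jobic} apply a centralized bound to the global posterior.

Priors may be learned from the training data under differential privacy~\cite{dziugaite}. Lampert et al.~\cite{lampert} recently obtained high-probability bounds of this kind for private SGD. They need clipped updates and injected Gaussian noise, and their sharpest multi-step bound needs disjoint batches. Closest to our aim is the leave-one-out argument of Feldman and Steinke~\cite{feldman}. For Gaussian posteriors of fixed covariance, it gives our rates in expectation, but it does not give high-probability bounds. Elkordy et al.~\cite{elkordy} use the entropic central limit theorem to show that an average leaks little about each client.

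Our proof borrows several ideas. It uses the estimation formulas for information in~\cite{gsv,verdu} and adapts the proofs of the entropy power inequality in~\cite{verduguo,lehec}. Comparing joint with individual information across rounds is the dependence-balance idea for channels with feedback~\cite{hekstra,sula}. Tail bounds were derived from information bounds under tilted data laws in~\cite{sefidgaranCOLT,sefidgaran22}.

\textbf{Our contributions.}
\textbf{First}, we prove a high-probability bound in which each local divergence has weight $1/K$ under model averaging and of order $1/K^2$ under Gaussian pooling. The first is the weight claimed in~\cite{zhao}, and the second is smaller by another factor of order $K$. The loss is only assumed bounded. Under averaging the posteriors are arbitrary, and no clipping or added noise is required. The main new step is inequality~\eqref{eq:round}, which holds however dependent the clients' data have become during training.
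\textbf{Second}, we give a certificate that can be evaluated on one training run.
\textbf{Finally}, we prove that both weights are optimal up to constants, and give counterexamples when the main assumptions are removed.

\section{Problem Setting}
There are $K$ clients. Client $k$ holds $S_k=(z_{k,i})_{i=1}^{n_k}\sim D_k^{\otimes n_k}$. The $S_k$ are independent, the $D_k$ are arbitrary, and $\cD$ is the law of $S=(S_1,\dots,S_K)$. All spaces are standard Borel and all maps are measurable. Fix a loss $\ell:\mathcal H\times\mathcal Z\to[0,C]$ and weights $p(k)>0$ with sum one and maximum $p_{\max}$. For $h=(h_1,\dots,h_K)\in\mathcal H^K$, the \textit{population risk} and the \textit{empirical risk} are
\[
L(h)=\sum_k p(k)\,\E_{z\sim D_k}\ell(h_k,z),\qquad
\hat L(h)=\sum_k p(k)\hat L_k(h_k),\qquad
\hat L_k(h_k)=\frac1{n_k}\sum_i\ell(h_k,z_{k,i}).
\]
Put $N=(\sum_k p(k)^2/n_k)^{-1}$. In the \textit{balanced} case, $p(k)=1/K$ and $n_k=n$, so $N=Kn$.

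Training has $T$ rounds and produces broadcasts $\bY=(Y_1,\dots,Y_T)$. In round $t$, client $k$ has a prior $P_k$, which is a function of $Y_{<t}$, and a posterior $Q_k$, which is a function of $(S_k,Y_{<t})$. These functions are fixed before the data are drawn. Then $Y_t$ is generated with fresh randomness by one of the rules below, whose parameters may depend on $Y_{<t}$. Each rule has a \textit{complexity} $c_t$.

\textbf{Rule A (model averaging).}
The priors are $P_k=\cN(m_k,\Sigma_k)$ with $\Sigma_k\succ0$, and the $Q_k$ are arbitrary laws on $\mathbb R^d$. The broadcast is $Y_t=\sum_kM_kw_k+\zeta$, where the $M_k$ are matrices and $w_k\sim Q_k$, $\zeta\sim\cN(0,\Gamma)$ are independent. We allow $\Gamma=0$. The individual draws are then discarded. Assume $V=\Gamma+\sum_kM_k\Sigma_kM_k^\top\succ0$ and set, with $0\cdot\infty=0$,
\[
c_t=\sum_k\omega_k\KL(Q_k\|P_k),\qquad
\omega_k=\|V^{-1/2}M_k\Sigma_k^{1/2}\|_{\mathrm{op}}^2 .
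\]

The other two rules draw $Y_t$ from the \textit{geometric pool} $\bar Q\propto\prod_kQ_k^{p(k)}$, the aggregate used in~\cite{zhao}.

\textbf{Rule B (pooling with learned covariances).}
The priors all equal $\cN(m,\Sigma)$ with $\Sigma\succ0$. Each $Q_k$ is Gaussian, with a data-dependent mean and a data-dependent covariance between $\kappa^{-1}\Sigma$ and $\kappa\Sigma$, where $\kappa\ge1$. Set
\[
c_t=4\kappa^6p_{\max}\sum_kp(k)\KL(Q_k\|P_k).
\]

\textbf{Rule C (pooling with general priors).}
The priors are any laws on a common space whose geometric pool $\bar P$ exists. The function $f_k=\log(dQ_k/dP_k)$ satisfies $\sup f_k-\inf f_k\le\Delta_k<\infty$, where $\Delta_k$ may depend on $S_k$. Set $c_t=\frac12\sum_kp(k)^2\Delta_k^2$.

After training, the clients may personalize. Fix in advance a kernel $\pi(\cdot|\bY)$ on $\mathcal H^K$ as the final prior. A final posterior is any kernel $\rho(\cdot|\bY)$, and it may be chosen after seeing $S$. We write $L(\rho)$ and $\hat L(\rho)$ for the risks averaged over $\bY$ given $S$ and over $h\sim\rho(\cdot|\bY)$. The total complexity is
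\[
\cK(\rho)=\E\Big[\sum_{t=1}^Tc_t+\frac12\KL\big(\rho(\cdot|\bY)\,\|\,\pi(\cdot|\bY)\big)\,\Big|\,S\Big].
\]
To evaluate the global model, let $\rho=\pi$ be the point mass at $(Y_T,\dots,Y_T)$. The last divergence then vanishes.

\section{Main theorem}

\begin{theorem}[Federated PAC-Bayesian bound for aggregated models]\label{thm:main}
For every $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$, all final posteriors $\rho$ satisfy
\begin{equation}\label{eq:main}
L(\rho)\le\hat L(\rho)+\frac{\cK(\rho)+\log\frac1\delta}{\lambda}+\frac{\lambda C^2}{4N}.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: two known identities.}
Let $\gamma=\cN(0,\Id)$. For a random vector $Y\in\mathbb R^d$ with $\E\|Y\|^2<\infty$, put $Z=Z_u=\sqrt u\,Y+G$, where $G\sim\gamma$ is independent of everything else. For a family $R=(R_u)_{u>0}$, write $\|R\|_*^2=\frac12\int_0^\infty\E\|R_u\|^2du$. The I-MMSE formula~\cite{gsv} for mutual information states that
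\[
I(Y;Z_s)=\frac12\int_0^s\E\|Y-\E[Y|Z_u]\|^2du .
\]
For any $X$ jointly distributed with $Y$, it gives (see also~\cite{verdu})
\begin{align}
I(X;Y)&=\big\|\E[Y|Z,X]-\E[Y|Z]\big\|_*^2,\label{eq:mi}\\
\KL(Y\|\gamma)&=\big\|\E[Y|Z]-\tfrac{\sqrt u}{1+u}Z\big\|_*^2.\label{eq:kl}
\end{align}
Here a random vector inside $\KL$ stands for its law. To check these, start from $I(X;Z_s)=I(Y;Z_s)-I(Y;Z_s|X)$ and from
\begin{align*}
\KL\big(Z_s\|\cN(0,(1+s)\Id)\big)+I(Y;Z_s)
&=\frac12\Big[\frac{s\E\|Y\|^2+d}{1+s}-d+d\log(1+s)\Big]\\
&=\frac12\int_0^s\E\big\|Y-\tfrac{\sqrt u}{1+u}Z_u\big\|^2du .
\end{align*}
Insert the I-MMSE formula, use the orthogonality of conditional expectations, and let $s\to\infty$. Data processing and weak lower semicontinuity of $\KL$ identify the limits.

\textbf{Step 2: one round.}
Let $S$ have an \emph{arbitrary} law, with possibly dependent components. Let $Y$ be generated by one of the three rules with fixed parameters, and suppose its complexity has finite mean $b$. Put $I=I(S;Y)$ and $\Iloc=\sum_kI(S_k;Y)$. We claim that
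\begin{equation}\label{eq:round}
I<\infty\qquad\text{and}\qquad I^2\le b\,(I+\Iloc).
\end{equation}
For Rules A and B, put $R=\E[Y|Z,S]-\E[Y|Z]$ and $R_k=\E[R|Z,S_k]$. By \eqref{eq:mi},
\[
\E[R|Z]=0,\qquad I=\|R\|_*^2,\qquad \Iloc=\sum_k\|R_k\|_*^2 .
\]

\emph{Rule A.}
We first prove an inequality for any joint law of $(S,Y)$. Let $v_k$ be a function of $S_k$, put $x=\sum_kv_k$, and suppose that
\[
\beta=\frac12\sum_k\E\|v_k\|^2\qquad\text{and}\qquad
\varepsilon=\E\,\KL\big(P_{Y|S}\|\cN(x,\Id)\big)
\]
are finite. Then $\E\|Y\|^2<\infty$. Define $e$ by
\[
\E[Y|Z,S]=\frac{x+\sqrt u\,Z}{1+u}+e .
\]
Applying \eqref{eq:kl} to $Y-x$ given $S$ shows that $\|e\|_*^2=\varepsilon$. Now $R$ equals $x/(1+u)+e$ minus its conditional mean given $Z$. Hence $I<\infty$ and
\[
\E\|R\|^2=\frac1{1+u}\sum_k\E\langle R_k,v_k\rangle+\E\langle R,e\rangle .
\]
Integrate over $u$, and use Cauchy--Schwarz and $\int_0^\infty(1+u)^{-2}du=1$. This gives
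\begin{equation}\label{eq:key}
I\le\sqrt{\beta\Iloc}+\sqrt{\varepsilon I}\le\sqrt{(\beta+\varepsilon)(I+\Iloc)} .
\end{equation}

We now apply this to Rule A. Put $W_k=\Sigma_k^{-1/2}(w_k-m_k)$ and $A_k=V^{-1/2}M_k\Sigma_k^{1/2}$, omitting clients with $M_k=0$. Let $W_0\sim\gamma$ be independent and $A_0=V^{-1/2}\Gamma^{1/2}$. An invertible affine change of $Y$ preserves all mutual informations, so we may assume
\[
Y=\sum_{k\ge0}A_kW_k,\qquad \sum_{k\ge0}A_kA_k^\top=\Id .
\]
Take $v_k=A_k\E[W_k|S]$, which depends only on $S_k$.

Condition on $S$, and let $W_k^\circ$ be $W_k$ minus its mean. With independent $G_k\sim\gamma$, put
\[
Z^k=\sqrt u\,W_k^\circ+G_k,\qquad e_k=\E[W_k^\circ|Z^k]-\tfrac{\sqrt u}{1+u}Z^k .
\]
The $e_k$ are independent and centered. The vector $Z^\circ=\sum_kA_kZ^k$ is $\sqrt u\,(Y-x)$ plus independent standard Gaussian noise, and
\[
\E[Y-x|Z^\circ]-\tfrac{\sqrt u}{1+u}Z^\circ=\E\Big[\sum_{k\ge0}A_ke_k\,\Big|\,Z^\circ\Big].
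\]
Since $e_0=0$, Jensen's inequality and \eqref{eq:kl} yield
\begin{equation}\label{eq:epi}
\KL\big(P_{Y|S}\|\cN(x,\Id)\big)\le\sum_{k\ge1}\omega_k\KL(W_k^\circ\|\gamma).
\end{equation}
Finally, $\KL(Q_k\|P_k)=\frac12\|\E[W_k|S]\|^2+\KL(W_k^\circ\|\gamma)$. Averaging over $S$ gives $\beta+\varepsilon\le b$, so \eqref{eq:key} proves \eqref{eq:round}.

\emph{Rule B.}
After an affine change, the prior is $\gamma$ and $Q_k=\cN(\mu_k,\Lambda_k^{-1})$, where $\Lambda_k$ has spectrum in $[\kappa^{-1},\kappa]$. The pool is $\cN(\bar\mu,\bar\Lambda^{-1})$, where $\bar\Lambda=\sum_kp(k)\Lambda_k$ and $\bar\Lambda\bar\mu=\sum_kp(k)\Lambda_k\mu_k$. Put
\[
\alpha=\E\sum_kp(k)\KL(Q_k\|\gamma),\qquad \xi_k(y)=\Lambda_k(\mu_k-y)+y .
\]
We first show that
\begin{equation}\label{eq:aux}
I\le\E\,\KL(\bar Q\|\gamma)\le\kappa^2\alpha,\qquad
\sum_kp(k)\E\|\xi_k(Y)\|^2\le4\kappa^3\alpha .
\end{equation}
We have $2\KL(Q_k\|\gamma)=\|\mu_k\|^2+\tr g(\Lambda_k)$ with $g(x)=1/x-1+\log x$. The function $\psi(x)=x+1/x-2$ satisfies $\psi'=(1+x)g'$ and $\psi(1)=g(1)=0$. Thus, on $[\kappa^{-1},\kappa]$,
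\[
(1+\kappa^{-1})g\le\psi\le(1+\kappa)g,\qquad (x-1)^2=x\psi(x)\le2\kappa^2g(x).
\]
Since $\tr\psi$ is convex on positive definite matrices, $\tr g(\bar\Lambda)\le\kappa\sum_kp(k)\tr g(\Lambda_k)$. For the means,
\begin{align*}
\|\bar\mu\|^2+\sum_kp(k)\|\Lambda_k(\mu_k-\bar\mu)\|^2
&\le\kappa\Big[\bar\mu^\top\bar\Lambda\bar\mu+\sum_kp(k)(\mu_k-\bar\mu)^\top\Lambda_k(\mu_k-\bar\mu)\Big]\\
&=\kappa\sum_kp(k)\mu_k^\top\Lambda_k\mu_k\le\kappa^2\sum_kp(k)\|\mu_k\|^2 .
\end{align*}
These estimates give the first part of \eqref{eq:aux}. The left side of the last display equals $\sum_kp(k)\|\xi_k(\bar\mu)\|^2$, because $\sum_kp(k)\Lambda_k(\mu_k-\bar\mu)=0$. Given $S$, the vector $\xi_k(Y)$ has mean $\xi_k(\bar\mu)$ and total variance at most $\kappa\|\Lambda_k-\Id\|_F^2\le2\kappa^3\tr g(\Lambda_k)$. This gives the second part.

Let $\hat Y=\E[Y|Z]$. Gaussian conditioning gives $(\bar\Lambda+u\Id)\E[Y|Z,S]=\bar\Lambda\bar\mu+\sqrt u\,Z$, so
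\[
(\bar\Lambda+u\Id)R=\sum_kp(k)\xi_k(\hat Y)+\sqrt u\,Z-(1+u)\hat Y .
\]
Take the inner product with $R$ and average. The last two terms depend only on $Z$, and $\xi_k(\hat Y)$ depends only on $(Z,S_k)$. Therefore
\begin{equation}\label{eq:pool}
(\kappa^{-1}+u)\,\E\|R\|^2\le\sum_kp(k)\E\langle R_k,\xi_k(\hat Y)\rangle .
\end{equation}
Also $\xi_k(\hat Y)=\E[\xi_k(Y)|Z,S]+(\Lambda_k-\Id)R$, so \eqref{eq:aux} implies
\[
\sum_kp(k)^2\E\|\xi_k(\hat Y)\|^2\le p_{\max}\big(8\kappa^3\alpha+2(\kappa-1)^2\E\|R\|^2\big).
\]
Divide \eqref{eq:pool} by $\kappa^{-1}+u$, integrate, and apply Cauchy--Schwarz. The function $(\kappa^{-1}+u)^{-2}$ has integral $\kappa$ and is at most $\kappa^2$. Using $I\le\kappa^2\alpha$, we obtain
\[
I^2\le\Iloc\,p_{\max}\big(4\kappa^4\alpha+2\kappa^2(\kappa-1)^2I\big)\le4\kappa^6p_{\max}\alpha\,\Iloc=b\,\Iloc .
\]

\emph{Rule C.}
We use the decoupling computation for Gibbs posteriors from~\cite{aminian}. Write
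\[
\log\frac{d\bar Q}{d\bar P}(y)=\sum_kp(k)f_k(y)-\chi(S).
\]
Since $\int e^{f_k}dP_k=1$, we have $|f_k|\le\Delta_k$ and $|\chi|\le\sum_kp(k)\Delta_k$. Hence $I=\E\,\KL(\bar Q\|\bar P)-\KL(P_Y\|\bar P)$ is finite. Let $Y'\sim P_Y$ be independent of $S$. The Donsker--Varadhan inequality, $\E_Qf\le\KL(Q\|P)+\log\E_Pe^f$, gives
\[
\KL(P_Y\|\bar P)\ge\E\Big[\sum_kp(k)f_k(Y')-\chi(S)\Big].
\]
Apply Pinsker's inequality given $S_k$, followed by Cauchy--Schwarz:
\[
I\le\sum_kp(k)\E[f_k(Y)-f_k(Y')]\le\sum_kp(k)\sqrt{\tfrac12\E[\Delta_k^2]\,I(S_k;Y)}\le\sqrt{b\,\Iloc}.
\]
This completes the proof of \eqref{eq:round}.

\textbf{Step 3: all rounds.}
Since $\Iloc\le KI$, inequality \eqref{eq:round} implies both $I\le(K+1)b$ and $I\le b+(I+\Iloc)/4$.

Run the protocol on data with any law $\nu_S$, and let $\nu$ be the joint law of $(S,\bY)$. Suppose $r=\KL(\nu_S\|\cD)$ and $\bar b=\E_\nu\sum_tc_t$ are finite. Apply the two inequalities to round $t$ given $Y_{<t}$, average, and sum with the chain rule. The first shows that $I(S;\bY)<\infty$. The second gives
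\[
I(S;\bY)\le\bar b+\frac14\Big(I(S;\bY)+\sum_kI(S_k;\bY)\Big).
\]
Let $J=\KL(\nu\|\cD\otimes\nu_{\bY})=r+I(S;\bY)$. Because $\cD$ is a product measure,
\[
J=\E\,\KL(\nu_{S|\bY}\|\cD)\ge\sum_k\E\,\KL(\nu_{S_k|\bY}\|D_k^{\otimes n_k})\ge\sum_kI(S_k;\bY).
\]
Hence $J-r\le\bar b+J/2$, that is,
\begin{equation}\label{eq:J}
J\le2(\bar b+r).
\end{equation}

\textbf{Step 4: the tail bound.}
Let $\varphi(s,h)$ be bounded, with $\E_{\cD}e^{\varphi(S,h)}\le1$ for every $h$. Define
\[
F(s,y)=\log\int e^{\varphi(s,h)}\pi(dh|y),\qquad
\Psi(s)=\E\Big[\frac12F(s,\bY)-\sum_tc_t\,\Big|\,S=s\Big].
\]
We show that $\E_{\cD}e^\Psi\le1$. We may assume this expectation is positive. Take $d\nu_S\propto e^\Psi d\cD$. Then $r$ and $\bar b$ are finite, because $F$ is bounded and $xe^{-x}$ is bounded on $[0,\infty)$. Since $\E_{\cD\otimes\nu_{\bY}}e^F\le1$, the Donsker--Varadhan inequality gives $\E_\nu F\le J$. By \eqref{eq:J},
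\[
\log\E_{\cD}e^\Psi=\E_\nu\Psi-r\le J/2-\bar b-r\le0 .
\]
Markov's inequality gives $\Psi(S)\le\log\frac1\delta$ with probability at least $1-\delta$. Also $\E_{h\sim\rho}\varphi\le\KL(\rho\|\pi)+F$ for each value of $(S,\bY)$. On the same event, therefore, every $\rho$ satisfies
\begin{equation}\label{eq:general}
\E\big[\E_{h\sim\rho}\varphi(S,h)\,\big|\,S\big]\le2\big(\cK(\rho)+\Psi(S)\big)\le2\Big(\cK(\rho)+\log\frac1\delta\Big).
\end{equation}
By Hoeffding's lemma, $\varphi=2\lambda(L-\hat L)-\lambda^2C^2/(2N)$ is admissible. Dividing by $2\lambda$ proves \eqref{eq:main}.
\end{proof}

Two instances of Rule A give explicit weights. For \textbf{plain averaging}, take $M_k=p(k)\Id$ and $\Gamma=0$. Equal prior covariances give $\omega_k=p(k)^2/\sum_jp(j)^2$, which is $1/K$ in the balanced case. The choice $\Sigma_k=\Sigma/p(k)$ gives $\omega_k=p(k)$ for any weights.

For \textbf{pooling with fixed covariances}, let $Q_k=\cN(\mu_k,\Sigma_k)$ and $V=(\sum_kp(k)\Sigma_k^{-1})^{-1}$. A draw from $\bar Q$ is Rule A with
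\[
M_k=p(k)V\Sigma_k^{-1},\qquad \Gamma=V-V\Big(\sum_kp(k)^2\Sigma_k^{-1}\Big)V\succeq0 .
\]
Then $\omega_k=p(k)^2\|V^{1/2}\Sigma_k^{-1}V^{1/2}\|_{\mathrm{op}}\le p(k)$, and $\omega_k=p(k)^2$ if the $\Sigma_k$ are equal. In that case one round gives, for any client-specific prior means,
\[
L(\bar Q)\le\hat L(\bar Q)+\frac{\sum_kp(k)^2\KL(Q_k\|P_k)+\log\frac1\delta}{\lambda}+\frac{\lambda C^2}{4N}.
\]
This has the form stated in~\cite{zhao}, with $p(k)^2$ in place of $p(k)$ and $4$ in place of $8$.

The same weights give a fast rate. Let $p(k)\propto n_k$, so that $N=\sum_kn_k$, and fix $a>0$. By convexity, $\E e^{-a\ell/C}\le\exp(-(1-e^{-a})\E\ell/C)$. Thus \eqref{eq:general} applies to $\varphi=\frac NC((1-e^{-a})L-a\hat L)$ and yields
\[
(1-e^{-a})L(\rho)\le a\hat L(\rho)+\frac{2C}{N}\Big(\cK(\rho)+\log\frac1\delta\Big).
\]

\begin{corollary}[Tuning $\lambda$]\label{cor:lambda}
Let $\delta\le1/e$ and $j_0=\lceil\frac12\log_2N\rceil$. With probability at least $1-\delta$, every $\rho$ satisfies
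\[
L(\rho)\le\hat L(\rho)+1.07\,C\sqrt{\frac{\cK(\rho)+\log\frac{j_0+1}{\delta}}{N}} .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with a union bound over $\lambda_j=2^{j+1}\sqrt N/C$ for $0\le j\le j_0$. Let $A\ge1$ be the numerator under the square root. If $A>N$, the claim follows from $L\le C$. Otherwise some $\lambda_j$ is within a factor $\sqrt2$ of $2\sqrt{NA}/C$. For that $j$,
\[
\frac A{\lambda_j}+\frac{\lambda_jC^2}{4N}\le\frac{\sqrt2+1/\sqrt2}{2}\,C\sqrt{A/N}\le1.07\,C\sqrt{A/N}.\qedhere
\]
\end{proof}

\section{Optimize and certify the upper bound}
The FedPB algorithm of~\cite{zhao} alternates between Gibbs posteriors and updated priors. A classical PAC-Bayesian bound does not allow a prior fitted to the same data. Theorem~\ref{thm:main} does, provided the prior is built from the broadcast samples. It does not cover reuse of the exact pooled distribution as the next prior.

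\textbf{Phase 1 (Learn the priors).}
In each round, client $k$ forms $dQ_k/dP_k\propto\exp(-\eta\hat L_k)$ for some $\eta>0$, and the next prior is centered at $Y_t$. Under Rule C, the round costs at most $\frac12\eta^2C^2\sum_kp(k)^2$. Under Rule A, any approximation to the Gibbs posterior may be used.

\textbf{Phase 2 (Personalize).}
Let $\pi=\bigotimes_k\pi_k(\cdot|\bY)$. By the Gibbs variational principle, the right side of \eqref{eq:main} is minimized by $\rho=\bigotimes_k\rho_k$ with $d\rho_k/d\pi_k\propto\exp(-2\lambda p(k)\hat L_k)$. Each client can compute its factor locally.

\textbf{Certificate from one run.}
Theorem~\ref{thm:main} averages over training trajectories. Under Rule A this can be avoided. Let $\mu_k$ be the mean of $Q_k$. Let $q_t$ be the density of $Y_t$ given $(S,Y_{<t})$, and let $\tilde q_t$ be the density of $\cN(\sum_kM_k\mu_k,V)$. Put
\[
c_t^{\mathrm{mean}}=\frac12\sum_k\omega_k\|\Sigma_k^{-1/2}(\mu_k-m_k)\|^2,\qquad
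\tilde c_t=c_t^{\mathrm{mean}}+\log\frac{q_t(Y_t)}{\tilde q_t(Y_t)} .
\]
If $c_t<\infty$, then \eqref{eq:epi} shows that $q_t$ exists and $\E[\tilde c_t|S,Y_{<t}]\le c_t$. For Gaussian posteriors with any learned covariances, $\tilde c_t$ is explicit.

\begin{theorem}[Single-run bound]\label{thm:run}
Suppose every round uses Rule A and $c_t$ is always finite. Fix $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $(S,\bY)$, every law $\rho$ on $\mathcal H^K$ satisfies
\[
\E_{h\sim\rho}[L(h)-\hat L(h)]\le\frac{\sum_t\tilde c_t+\frac12\KL(\rho\|\pi(\cdot|\bY))+\log\frac1\delta}{\lambda}+\frac{\lambda C^2}{4N}.
\]
\end{theorem}

\begin{proof}
Let $\tilde{\mathbb P}$ be the law of $(S,\bY)$ when $S\sim\cD$ and each $Y_t$ is drawn from $\tilde q_t$. With $F$ as in Step 4, put $\Phi=F/2-\sum_tc_t^{\mathrm{mean}}$ and $d\nu\propto e^\Phi d\tilde{\mathbb P}$. The chain rule gives $\KL(\nu\|\tilde{\mathbb P})=r+\bar\varepsilon$, where
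\[
r=\KL(\nu_S\|\cD),\qquad \bar\varepsilon=\sum_t\E_\nu\KL(\nu_{Y_t|S,Y_{<t}}\|\tilde q_t).
\]
As in Step 4, both $r$ and $\bar b=\bar\varepsilon+\E_\nu\sum_tc_t^{\mathrm{mean}}$ are finite. Inequality \eqref{eq:key} holds for any joint law, so it applies under $\nu$ given $Y_{<t}$, with the same normalization and the same $v_k$ as before. The argument of Step 3 then gives \eqref{eq:J} with this $\bar b$. Hence
\[
\log\E_{\tilde{\mathbb P}}e^\Phi=\E_\nu\Phi-r-\bar\varepsilon\le J/2-\bar b-r\le0 .
\]
Under the true law, $\E[e^\Phi\prod_t\tilde q_t(Y_t)/q_t(Y_t)]\le\E_{\tilde{\mathbb P}}e^\Phi\le1$. Markov's inequality and the Donsker--Varadhan inequality finish the proof as in Step 4.
\end{proof}

\section{Evaluation}
We evaluate the bound on explicit instances and report no experiments. All instances are balanced.

\subsection{Bound evaluation}
Suppose $\sum_tc_t\le B$. Step 4 and Jensen's inequality give $\E\Psi\le0$. By the first inequality in \eqref{eq:general} and the best $\lambda$, the global model satisfies $\E[L-\hat L]\le C\sqrt{B/N}$. This is tight within a factor $7$. The construction adapts the majority attack of~\cite{blum}.

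\begin{proposition}[Lower bound]\label{prop:lower}
For all $K,n\ge1$, $0<\omega\le1/K$ and $0<B\le N$, there is a one-round instance of Rule A with $\omega_k=\omega$ and $c_1\le B$ whose global model satisfies
\[
\E[L-\hat L]\ge\frac C7\sqrt{B/N}.
\]
For $\omega=1/K$ it is plain averaging up to a rescaling that does not affect the loss. For $\omega=1/K^2$ it is geometric pooling.
\end{proposition}

\begin{proof}
Let $d\ge2B$ be odd and $\tau=\sqrt{2B/d}\le1$. The data are uniform on $\{\pm1\}^d$, and
\[
\ell(y,z)=C\,\mathbf 1\{\langle\sign y,z\rangle<0\}.
\]
Signs are taken coordinatewise, with $\sign0=0$. Put $\sigma_k=\sign\sum_iz_{k,i}$ and
\[
P_k=\gamma,\qquad Q_k=\cN\big(\tau\sigma_k/\sqrt{K\omega},\Id\big),\qquad M_k=\sqrt\omega\,\Id,\qquad \Gamma=(1-K\omega)\Id .
\]
Then $c_1\le B$, the broadcast is $Y=\tau K^{-1/2}\sum_k\sigma_k+G$ with $G\sim\gamma$, and $L=C/2$.

Fix a training point $z$ of client $k$. The products $z_j\sign Y_j$, for $j\le d$, are IID signs. Call their mean $\theta$. The variable $X=Y_j-\tau\sigma_{k,j}/\sqrt K$ is symmetric and independent of $S_k$. It is a standard Gaussian plus an independent centered variable of variance at most $\tau^2(K-1)/K$. By Jensen's inequality, its density is at least $(2\pi e)^{-1/2}$ on $[-\tau/\sqrt K,\tau/\sqrt K]$. The sharp Khintchine inequality~\cite{szarek} gives $\E[z_j\sigma_{k,j}]=\frac1n\E|\sum_iz_{k,i,j}|\ge(2n)^{-1/2}$. Therefore
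\[
\theta=\E[z_j\sigma_{k,j}]\;\mathbb P\big(|X|<\tau/\sqrt K\big)\ge\theta_0:=\frac{\tau}{\sqrt{\pi eN}} .
\]
Let $m(\theta)$ be the mean of the majority of $d$ IID signs with mean $\theta$. Then $\E[L-\hat L]=Cm(\theta)/2$. We have $m(0)=0$ and
\[
m'(x)=\frac d{2^{d-1}}\binom{d-1}{(d-1)/2}(1-x^2)^{(d-1)/2}\ge\sqrt{d/2}\,(1-x^2)^{(d-1)/2}.
\]
For $0\le x\le\theta_0$, the last factor is at least $1-d\theta_0^2/2\ge1-1/(\pi e)>0.88$. Thus
\[
m(\theta)\ge m(\theta_0)\ge0.88\sqrt{B/(\pi eN)}\ge\tfrac27\sqrt{B/N}.\qedhere
\]
\end{proof}

Suppose Theorem~\ref{thm:main} held with $\eta c_t$ in place of $c_t$. Integrating its tail bound and optimizing $\lambda$ would give $\E[L-\hat L]\le C\sqrt{(\eta B+1)/N}$. Taking $B=N$ and $n\to\infty$ forces $\eta\ge1/49$. So the weights $1/K$ and $1/K^2$ are optimal up to constants for every $K$. We do not claim that the constant $4$ in \eqref{eq:main} or the factor $\kappa^6$ is optimal.

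\subsection{Role of the assumptions}\label{sec:assumptions}
In the first three examples, $n=1$ and client $k$ observes $z=(k,\sigma_k)$ with $\sigma_k$ a uniform sign.

\textbf{Aggregation.}
Theorem 1 of~\cite{zhao} asserts that, with probability at least $1-\delta$, all local posteriors satisfy
\[
L\Big(\bigotimes_kQ_k\Big)-\hat L\Big(\bigotimes_kQ_k\Big)\le\frac{\sum_kp(k)\KL(Q_k\|P_k)+\log\frac1\delta}{\lambda}+\frac{\lambda C^2}{8Kn}.
\]
Take $\mathcal H=\{\pm1\}$ and $\ell(h,(k,\sigma))=C\,\mathbf 1\{h\ne\sigma\}$. Let $P_k$ be uniform and $Q_k$ the point mass at $\sigma_k$. The left side always equals $C/2$, and each divergence is $\log2$. At $\lambda=\sqrt{8K\log(2/\delta)}/C$, the right side is $C\sqrt{\log(2/\delta)/(2K)}$. The assertion thus fails with probability one once $K>2\log(2/\delta)$, for example at $K=10$ and $\delta=0.05$. The error is in the change of measure, which costs $\sum_k\KL(Q_k\|P_k)$ on $\mathcal H^K$.

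\textbf{Priors in Rule A.}
Let $P_k$ be uniform on $\{\pm2^k\}$ and $Q_k$ the point mass at $\sigma_k2^k$. The average of the local models determines every $\sigma_k$. Under the loss that decodes the $k$th sign and charges $C$ for a mismatch, the gap is $C/2$, while each divergence is $\log2$. So weight $1/K$ is impossible for arbitrary priors.

\textbf{Covariances in Rule B.}
Let the prior be $\gamma$ on $\mathbb R^K$. Let $Q_k$ change only coordinate $k$, to $\cN(\sigma_k,K^{-2})$. Its divergence is at most $\log K+\frac12$. Under the pool, $\sigma_kY_k$ has mean at least $1/2$ and variance at most $1/K$. For $\ell(y,(k,\sigma))=C\,\mathbf 1\{\sigma y_k<0\}$, the gap tends to $C/2$ as $K\to\infty$. With unrestricted covariances, even weight $1/K$ is therefore impossible.

\textbf{Local training.}
Suppose every $Q_k$ could depend on all of $S$. In Proposition~\ref{prop:lower}, take $B=K$ and $\omega=1/K$, but give each client the posterior $\cN(\tau\sigma/\sqrt K,\Id)$ with $\sigma=\sign\sum_{k,i}z_{k,i}$. Then $c_1\le1$ and $Y=\tau\sigma+G$. This is the broadcast of the same construction with one client and $N$ samples, so the expected gap is at least $C/(7\sqrt n)$. Hence the bound cannot be made uniform over the training posteriors, although it is uniform over the final one.

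\subsection{Different client scales}
Table~\ref{tab:scales} compares the bounds when every local divergence is at most $b_0$ in every round. The earlier bounds allow arbitrary priors and make no use of the aggregation rule. The examples above show that in that generality the gap need not decrease with $K$. Under Rules A and B, the complexity term improves by factors of order $\sqrt K$ and $K$.

\begin{table}[htb]
\centering
\caption{Order of the complexity term for $C=1$. Logarithmic and confidence terms are omitted.}
\label{tab:scales}
\begin{tabular}{llcc}
\toprule
Bound & Model & Weight of each KL & Complexity term\\
\midrule
\cite{zakerinia} & personalized, one stage & $1$ & $\sqrt{b_0/n}$\\
\cite[Theorem 3.1]{sefidgaran24} & any aggregate, fresh data each round & $1$ & $\sqrt{Tb_0/n}$\\
Theorem~\ref{thm:main} & average, data reused & $1/K$ & $\sqrt{Tb_0/(Kn)}$\\
Theorem~\ref{thm:main} & Gaussian pool, fixed $\kappa$, data reused & $O(1/K^2)$ & $\sqrt{Tb_0/(K^2n)}$\\
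\bottomrule
\end{tabular}
\end{table}

\end{document}
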